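# Overparameterized Biconvex Surrogate Minimization With Shifted Columns Solves Lipschitz or Smooth Convex SDPs in Õ(1/ε) Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hu and Kwok replace a convex semidefinite program (SDP) by a biconvex problem in two factors $X$ and $Y$, tied by a Courant penalty, and study its stationary points. We show that a small change gives global convergence rates. The symmetrized surrogate is invariant under a cyclic shift of the columns of $X-Y$, and we apply this shift after each block minimization. The resulting descent method finds an $\epsilon$-optimal solution of the SDP in $\tilde O(\epsilon^{-2})$ iterations for Lipschitz convex losses, and in $\tilde O(\epsilon^{-3/2})$ iterations for smooth convex losses. A variant with one extrapolation step needs only $\tilde O(1/\epsilon)$ iterations in both cases. These counts depend logarithmically on the matrix size $n$. No noise injection, eigenvector computation, warm start, or strong convexity is used. The results require a known trace bound, a sufficiently large penalty, and wide factors. For $T$ iterations, the width is $O(nT)$ from a deterministic start, or $\tilde O(mT^2)$ with random rotations and a Gaussian start when the loss involves $m$ measurements.**

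***Index Terms*— Alternating minimization, biconvex optimization, global convergence, matrix factorization, semidefinite programming.**

## I. Introduction

The problem studied here is the semidefinite program (SDP)

$$f^\star=\min_{Z\succeq 0} f(Z) \tag{1}$$

where $f$ is a convex function of the symmetric matrix $Z\in\mathbb R^{n\times n}$. Kernel learning, matrix completion, and metric learning all take this form.

First-order convex solvers have global rates, but rely on spectral computations. The Frank–Wolfe (FW) algorithm reaches accuracy $\epsilon$ on smooth problems in $O(1/\epsilon)$ iterations, each of which finds an extreme eigenvector [2]. Matrix exponentiated gradient [3] needs a matrix exponential. Writing $Z=XX^\top$ with $X\in\mathbb R^{n\times r}$ avoids such computations, at the expense of convexity [4].

Hu and Kwok [1] recover convexity in each block by using two factors. With $f$ extended to square matrices through their symmetric part, their biconvex surrogate (BiS) is

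$$F(X,Y)=f(X\circ Y)+\frac\gamma2\|X-Y\|^2,\qquad X\circ Y=\frac{XY^\top+YX^\top}{2}. \tag{2}$$

Their analysis concerns whether $X=Y$ at stationary points. It leaves open whether the iterates solve (1), and how quickly. A large width $r$ does not settle this. It removes spurious local minima of the symmetric factorization [5], but saddle points remain, and on general functions these can delay gradient descent exponentially [6]. For nonsmooth $f$, alternating minimization of (2) can fail at every width (Remark 1).

In this paper, we use a symmetry that exists only because there are two factors: the columns of $X-Y$ can be shifted while $X+Y$ stays fixed. We give two algorithms based on it, with the following iteration counts for reaching $f(Z)-f^\star\le\epsilon$ with $Z\succeq0$.

| | Lipschitz loss | Smooth loss |
|---|---|---|
| Algorithm 1 (block minimization and shift) | $\tilde O((G\tau/\epsilon)^2)$ | $\tilde O((K/\epsilon)^{3/2})$ |
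| Algorithm 2 (with extrapolation) | $\tilde O(G\tau/\epsilon)$ | $\tilde O(K/\epsilon)$ |

Here $\tau$ bounds the trace of a solution $Z^\star$, and $G$ bounds the spectral norm of the subgradients. For an $L$-smooth loss, $K=L\tau^2+\tau\|\nabla f(Z^\star)\|_2$. On smooth losses, Algorithm 2 is a pure gradient method. In the other cases, each iteration solves one convex block subproblem exactly.

The widths required (Section III-C) are much larger than those used in [1]. Our results therefore concern iteration complexity in exact arithmetic, and we do not claim a shorter running time than FW. As a by-product, width two suffices for online learning with linear losses that are fixed in advance.

Section II reviews earlier guarantees, and Section III gives the algorithms and their rates. Section IV describes applications, and Section V concludes. Proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Frobenius or Euclidean norm, $\|\cdot\|_2$ is the spectral norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The superscript $*$ denotes the conjugate transpose, and $[x]_+=\max\{x,0\}$. The symbol $\tilde O$ hides logarithmic factors.

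## II. Related Work: Guarantees for Factorized Methods

Work on the penalized splitting has concentrated on exactness and stationarity. Hu [7] gives spectral conditions under which the factors agree, together with a nonsmooth example on which a block update stalls. Yang *et al.* [8] treat regularized symmetric factorization, and Han *et al.* [9] combine the splitting with multipliers. The representation (3) below is used in [10]. Li *et al.* [11] show that alternating minimization avoids strict saddles asymptotically.

Known rates need additional ingredients. The $O(1/T)$ rate of factored gradient descent in [12] is local. The polynomial bound in [13] is for smooth penalized SDPs, and randomly perturbs the cost and the iterates. Global linear rates for two-layer linear networks [14] concern an unconstrained product. For commuting parametrizations, gradient flow is a mirror descent [15], but the matrix factorization of a general SDP is not of this type. We know of no published global $\tilde O(1/T)$ rate for an unperturbed factorized method on either of our two classes of losses.

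Our main tool comes from matrix analysis. Sutter, Berta, and Tomamichel [16] compare the exponential of a sum of Hermitian matrices with ordered products of their complex exponentials. Garg *et al.* [17] give a version on a half-disk. We borrow their idea of applying the maximum principle to an ordered product. Lemma 2(a) is also in the spirit of Bode's sensitivity integral. What we add is that a symmetry of (2) produces such complex products by itself, along with the estimates that turn this into convergence rates.

## III. Shifted Biconvex Surrogate Minimization

### A. Optimizing (2)

*Assumption 1:* $f$ is finite and convex on the symmetric matrices. Problem (1) has a solution $Z^\star$ with $\operatorname{tr}Z^\star\le\tau$, where $\tau>0$ is known.

*Assumption 2:* One of the following holds.

- **(Lip)** Every subgradient $S$ of $f$ satisfies $\|S\|_2\le G$.
- **(Sm)** $\nabla f$ is $L$-Lipschitz in the Frobenius norm. We then write $S^\star=\nabla f(Z^\star)$ and $s=\|S^\star\|_2$.

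Let $\gamma>0$. With $U=(X+Y)/2$ and $V=(X-Y)/2$,

$$F(X,Y)=f(UU^\top-VV^\top)+2\gamma\|V\|^2. \tag{3}$$

Thus $F$ is unchanged when $V$ alone is multiplied on the right by an orthogonal matrix. Fix an orthogonal $\Pi\in\mathbb R^{r\times r}$, and set $B=(I+\Pi)/2$. If $\Pi$ is the cyclic shift, multiplication by $B$ averages each column with its neighbor.

> **Algorithm 1** Shifted BiS.
>
> **for** $k=0,\dots,T-1$ **do**
> 1. $X_k=\arg\min_X F(X,Y_k)$;
> 2. $U_k=(X_k+Y_k)/2$;
> 3. $Y_{k+1}=Y_k+(X_k-Y_k)B$.
>
> **return** $U_{T-1}U_{T-1}^\top$.

For $\Pi=I$, we have $Y_{k+1}=X_k$. Since $F$ is symmetric, this is ordinary alternating minimization.

*Proposition 1:* In Algorithm 1, $F(X_{k+1},Y_{k+1})\le F(X_k,Y_k)$.

*Remark 1:* The shift cannot be dropped. Take $n=1$, $f(Z)=|Z-1|$, $\gamma=1$, $\Pi=I$, and any width. From a small nonzero start, $\|Y_k\|$ doubles until it reaches some $y\in[1/\sqrt2,\sqrt2)$. It then alternates between $y$ and $1/y$, and the error stays at $(y-1/y)^2/4$. This is positive for almost every such start.

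The optimality condition of step 1 provides $S_k\in\partial f(X_k\circ Y_k)$ with

$$X_k=Y_k-H_kY_k,\qquad H_k=S_k/\gamma. \tag{4}$$

The second algorithm applies $S_k$ once more, at an extrapolated point, as in the extragradient method [18].

> **Algorithm 2** Shifted BiS With Extrapolation.
>
> **for** $k=0,\dots,T-1$ **do**
> 1. under (Lip), set $X_k=\arg\min_XF(X,Y_k)$ and take $S_k$ as in (4); under (Sm), set $S_k=\nabla f(Y_kY_k^\top)$ and define $X_k$ by (4);
> 2. $U_k=(X_k+Y_k)/2$;
> 3. $\hat Y_k=Y_k+\frac14(X_k-Y_k)B$;
> 4. $Y_{k+1}=Y_k-\frac1{4\gamma}S_k\hat Y_kB$.
>
> **return** the matrix $U_kU_k^\top$ with the smallest loss.

### B. Convergence

In terms of $H_k$, the two algorithms follow the recursions

$$Y_{k+1}=Y_k-H_kY_kB \tag{5}$$

$$Y_{k+1}=Y_k-\tfrac14H_kY_kB+\tfrac1{16}H_k^2Y_kB^2. \tag{6}$$

Let $p(x)=1-x$ for (5), and $p(x)=1-x/4+x^2/16$ for (6). The eigenvalues of $B$ lie on the circle

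$$\mathcal C=\{z\in\mathbb C:|z-\tfrac12|=\tfrac12\}=\{z:\operatorname{Re}z=|z|^2\}.$$

If $Be=ze$, then $Y_Te=\Phi(z)Y_0e$, where

$$\Phi(z)=p(zH_{T-1})\cdots p(zH_0).$$

We write $M=\max_{z\in\mathcal C}\|\Phi(z)\|_2$. Since $\Phi(0)=I$, we have $M\ge1$.

This explains the role of the shift. Convexity gives information about the *sum* of the $H_k$, whereas alternating minimization sees only their *ordered product* $\Phi(1)$. The shift makes the algorithm evaluate $\Phi$ around a circle through the origin, and $\Phi'(0)$ is a negative multiple of the sum. By the maximum principle, a large negative eigenvalue of the sum forces $M$ to be large. The start must then ensure that this growth appears in $Y_T$.

Let $\mathcal L$ be a space of symmetric matrices, of dimension $m\ge1$, that contains all subgradients of $f$. If $f$ depends on $Z$ through $m$ linear measurements, their span is such a space. Let $\mathcal H=\{H\in\mathcal L:\|H\|_2\le1\}$.

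*Definition 1:* Fix $T$ and one of the two recursions. The pair $(\Pi,Y_0)$ is *$N$-admissible* if $\|Y_0\|^2\le\tau/(T+1)$ and

$$\|Y_T\|^2\ge\tau M^2/N\qquad\text{for all }H_0,\dots,H_{T-1}\in\mathcal H.$$

Section III-C constructs such pairs with polynomial $N$. Put

$$\ell=\log(22NT),\qquad \Lambda=3\ell\log(15T)$$

and define

$$R_k=\langle H_k-\tfrac12H_k^2,\;Y_kY_k^\top\rangle-\langle H_k,Z^\star\rangle. \tag{7}$$

The error at iteration $k$ will be bounded by $\gamma R_k$. The next result controls the sum of these terms, even when each $H_k$ depends on the iterates.

*Proposition 2:* Let $(\Pi,Y_0)$ be $N$-admissible, and let $H_0,\dots,H_{T-1}\in\mathcal H$ be arbitrary.

(a) For (5), $\sum_kR_k\le\tau(1+\sqrt{3A\ell})$, where $A=\sum_k[\lambda_{\max}(-H_k)]_+\le T$.

(b) For (6), $\sum_kR_k+\|Y_T\|^2\le\tau\Lambda$.

*Theorem 1:* Suppose that Assumption 1 holds and $(\Pi,Y_0)$ is $N$-admissible. Let $Z$ be the output of Algorithm 1.

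(a) Under (Lip), if $\gamma\ge G$, then $f(Z)-f^\star\le3\gamma\tau\sqrt{\ell/T}$.

(b) Under (Sm), if $\gamma\ge2s+2L\tau$, then

$$f(Z)-f^\star\le\max\left\{\frac{2\gamma\tau}{T},\;7(L\tau^2)^{1/3}\Big(\frac{\gamma\tau\ell}{T}\Big)^{2/3}\right\}.$$

The following is the main result.

*Theorem 2:* Suppose that Assumption 1 holds and $(\Pi,Y_0)$ is $N$-admissible. Assume either (Lip) with $\gamma\ge G$, or (Sm) with $\gamma\ge s+4L\tau\Lambda$. Then Algorithm 2 satisfies

$$\frac1T\sum_{k=0}^{T-1}\big(f(U_kU_k^\top)-f^\star\big)\le\frac{\gamma\tau\Lambda}{T}.$$

In particular, its output obeys the same bound.

### C. Setting of the Shift and the Initial Factor

*Proposition 3:* Fix $T$ and either recursion.

(a) Let $r=n(2T+1)$, and let $\Pi$ shift columns cyclically by one position. For $i=1,\dots,n$, let column $(i-1)(2T+1)+1$ of $Y_0$ be the $i$th coordinate vector times $\sqrt{\tau/(n(T+1))}$. Let all other columns be zero. This pair is $N$-admissible with $N=n(T+1)(2T+1)$.

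(b) There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, and let $r$ be even with

$$r\ge C\big(mT^2\log^2(2T)+T\log(1/\delta)\big).$$

Let $\Pi$ be block diagonal, with $2\times2$ rotations through independent uniform angles. Let $Y_0$ be an independent standard Gaussian matrix, rescaled so that $\|Y_0\|^2=\tau/(T+1)$. With probability at least $1-\delta$, this pair is $N$-admissible with $N=8nr(T+1)/\delta$.

Using either pair and the smallest permitted $\gamma$ gives the table in Section I. The unknown $s$ can be replaced by its upper bound $\|\nabla f(0)\|_2+L\tau$.

*Remark 2:* Under (Lip), the width must depend on $n$ or $m$. If $f(Z)$ is the nuclear norm of $Z-I/n$, then $G=\tau=1$, and every matrix of rank $r\le n$ has error at least $1-r/n$. We do not know whether the dependence of the width on $T$ is necessary.

## IV. Applications

### A. Kernel Learning and Matrix Completion

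Without the explicit rank constraint, both models in [1] have the form

$$f(Z)=\langle Q,Z\rangle+\frac\lambda2\sum_{(i,j)\in E}(Z_{ij}-b_{ij})^2$$

where $Q$ is a graph Laplacian or the identity. Condition (Sm) holds with $L=\lambda$, and $m\le|E|+1$. Under Assumption 1, Theorem 2 gives a global $\tilde O(1/T)$ rate for every observation pattern $E$. Each iteration multiplies the sparse gradient by two $n\times r$ matrices.

### B. Metric Learning

For $q$ triplets encoded by symmetric matrices $D_1,\dots,D_q$, the loss is

$$f(Z)=\operatorname{tr}Z+\lambda\sum_{j=1}^q[1+\langle D_j,Z\rangle]_+.$$

It is smoothed in [1], but our theorems apply to it directly. One may take $G=1+\lambda\sum_j\|D_j\|_2$ and $m\le q+1$. Since $\operatorname{tr}Z^\star\le f(0)$, one may also take $\tau=\lambda q$.

### C. Online Eigenvector Learning at Width Two

In Proposition 3(b), the factor $m$ pays for the dependence of the gradients on the start. There is no such dependence for linear losses $\langle S_k,Z\rangle$ that are fixed in advance, and a single rotation block then suffices.

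Identify $Y\in\mathbb R^{n\times2}$ with $y\in\mathbb C^n$. Draw $y_0$ uniformly from the unit sphere. Independently, draw one angle $\phi\in(-\pi/2,\pi/2)$ with density $\frac2\pi\cos^2\phi$. In round $k$, play $Z_k=Y_kY_k^\top/\|Y_k\|^2$, and then update

$$y_{k+1}=y_k-\eta e^{i\phi}S_ky_k.$$

*Theorem 3:* Let $S_0,\dots,S_{T-1}$ be any fixed real symmetric matrices with $\|S_k\|_2\le1$. Let $T\ge\log(en)$ and $\eta=\sqrt{\log(en)/(2T)}$. Then

$$\mathbb E\sum_k\langle S_k,Z_k\rangle-\lambda_{\min}\Big(\sum_kS_k\Big)\le2\sqrt{T\log(en)}.$$

This is Oja's update with a random complex stepsize. It attains the order of regret of matrix exponentiated gradient, using $O(n)$ memory and one complex matrix-vector product per round. The methods in [19] and [20] use repeated products with the accumulated loss matrix. They also allow adaptive losses, which Theorem 3 does not.

## V. Conclusion

Splitting the factor in two creates a symmetry that the single-factor formulation lacks. Applying it between block minimizations gives a descent method that solves Lipschitz and smooth convex SDPs globally, provided that the factors are wide enough. With extrapolation, the rate is $\tilde O(1/T)$. Two questions remain open: whether Algorithm 1 itself has this rate on smooth losses, and whether the width can be reduced to nearly $\sqrt m$.

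## Appendix A: Proofs of the Propositions

We use two standard facts [21]. First, $\log\|\Phi(z)\|_2$ is subharmonic for a matrix polynomial $\Phi$. Second, suppose that a subharmonic function on a bounded domain is bounded above, and has nonpositive upper limit at all but finitely many boundary points. Then it is nonpositive throughout the domain.

### A. Proof of Proposition 1

Let $V_k=(X_k-Y_k)/2$. Then $Y_{k+1}=U_k+V_k\Pi$. By (3), the matrix $X'=U_k-V_k\Pi$ satisfies $F(X',Y_{k+1})=F(X_k,Y_k)$. Minimizing over the first block cannot increase this value. ∎

### B. Proof of Proposition 2

Let $\theta=1$ for (5) and $\theta=1/4$ for (6), so that $\Phi'(0)=-\theta\sum_kH_k$.

*Lemma 1:* For either recursion,

$$2\theta\sum_k\langle H_k-\tfrac12H_k^2,Y_kY_k^\top\rangle\le(T+1)\|Y_0\|^2-\|Y_T\|^2.$$

*Proof:* For $z\in\mathcal C$ and $h\in[-1,1]$, we claim that

$$|p(zh)|^2\le1-2\theta|z|^2(h-h^2/2). \tag{8}$$

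For (5), this is an equality, because $\operatorname{Re}z=|z|^2$. For (6), put $x=zh/4$, so that $|x|\le1/4$. Then

$$|1-x+x^2|^2\le1-2\operatorname{Re}x+|x|^2(3+2|x|+|x|^2)\le1-2\operatorname{Re}x+4|x|^2$$

which is (8).

Since $B$ is normal, it has an orthonormal eigenbasis in $\mathbb C^r$. Fix a basis vector $e$ with eigenvalue $z$, and put

$$y_k=Y_ke,\qquad P_k=2\theta\sum_{j<k}y_j^*(H_j-\tfrac12H_j^2)y_j.$$

As $y_{k+1}=p(zH_k)y_k$, the spectral theorem and (8) give

$$\|y_k\|^2\le\|y_0\|^2-|z|^2P_k. \tag{9}$$

Since $h-h^2/2\le1/2$,

$$P_{k+1}\le P_k+\theta\|y_k\|^2\le(1-\theta|z|^2)P_k+\theta\|y_0\|^2.$$

Hence $P_T\le T\|y_0\|^2$ by induction.

If $P_T\ge0$, then $\|y_T\|\le\|y_0\|$ by (9), so $P_T\le(T+1)\|y_0\|^2-\|y_T\|^2$. If $P_T<0$, then $P_T\le|z|^2P_T\le\|y_0\|^2-\|y_T\|^2$, and the same bound holds. Summing over the basis proves the lemma. ∎

*Lemma 2:* Let $\mu=\lambda_{\max}(-\sum_kH_k)$.

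(a) For (5), $\mu\le\sqrt{6A\log M}$.

(b) For (6), $\mu\le4\kappa(1+\log M)$, where $\kappa=\frac4\pi\log(15T)$.

*Proof:* Let $u(z)=\log\|\Phi(z)\|_2$. Then $u\le\log M$ on and inside $\mathcal C$. For real $x\downarrow0$,

$$u(x)=\theta\mu x+O(x^2). \tag{10}$$

The map $w=1/z$ sends $\mathcal C\setminus\{0\}$ to the line $\operatorname{Re}w=1$, and the interior of $\mathcal C$ to $\operatorname{Re}w>1$.

(a) For $z\in\mathcal C$ and $|h|\le1$, (8) gives $|1-zh|^2\le1+3|z|^2[-h]_+$. Thus $u(z)\le\frac32A|z|^2$ on $\mathcal C$. Take any $a>\log M$ and $b>\frac32A$, and define

$$\psi(z)=\frac{2\sqrt{ab}\,z}{1+(\sqrt{b/a}-1)z}.$$

This function is analytic on and inside $\mathcal C$. At $z=1/(1+i\omega)$,

$$u(z)\le\min\{a,b/\omega^2\}\le\frac{2ab}{b+a\omega^2}=\operatorname{Re}\psi(z).$$

By the maximum principle, $u\le\operatorname{Re}\psi$ inside $\mathcal C$. Comparison with (10) gives $\mu\le2\sqrt{ab}$. Now let $a\downarrow\log M$ and $b\downarrow\frac32A$.

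(b) For real $|t|\le1$, we have $|1-it-t^2|^2=1-t^2+t^4\le1$. Hence $u\le0$ on the segment $[-i,i]$. Also, $u\le T$ for $|z|\le1$.

Consider the half-strip $0\le\operatorname{Re}w\le1$, $\operatorname{Im}w\ge1$, whose image in the $z$-plane lies in the unit disk. On its vertical sides, $u(1/w)\le\log M$. On its base, $u(1/w)\le T\le2T\cos(\operatorname{Re}w)$. The function $\cos(\operatorname{Re}w)e^{-\operatorname{Im}w}$ is harmonic and positive there, so

$$u(1/w)\le\log M+2T\cos(\operatorname{Re}w)\,e^{1-\operatorname{Im}w}$$

throughout the half-strip. The conjugate half-strip is treated in the same way.

Let $\rho=1/\log(15T)$, so that $1/\rho\ge2+\log(2T)$. If $\operatorname{Re}w\ge0$ and $|w|\ge1/\rho$, then either $\operatorname{Re}w\ge1$ or $|\operatorname{Im}w|\ge1+\log(2T)$. Therefore $u\le1+\log M$ on the half-disk $|z|\le\rho$, $\operatorname{Re}z\ge0$.

The bounded harmonic function $\frac4\pi\operatorname{Re}\arctan(z/\rho)$ equals one on the open arc of this half-disk, and zero on its open diameter. Hence

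$$u(z)\le(1+\log M)\,\tfrac4\pi\operatorname{Re}\arctan(z/\rho).$$

Comparison with (10) gives $\mu/4\le\kappa(1+\log M)$. ∎

To prove the proposition, put $t=\|Y_T\|^2/\tau$. Admissibility gives $1\le M^2\le Nt$. By Lemma 1,

$$\frac1\tau\sum_kR_k\le\frac{1-t}{2\theta}+[\mu]_+. \tag{11}$$

For (a), use $\log(Nt)\le\log(3NT)+t/(3T)$ and $A\le T$ to obtain

$$[\mu]_+\le\sqrt{3A\log(Nt)}\le\sqrt{3A\ell}+\sqrt t\le\sqrt{3A\ell}+\frac{1+t}2.$$

Substitution in (11) proves (a).

For (b), the right side of (11) is at most $2-2t+2\kappa(2+\log N+\log t)$. Since $2\kappa\log t\le t+2\kappa(\log(2\kappa)-1)$ and $\kappa\le4T$,

$$\frac1\tau\sum_kR_k+t\le2+2\kappa\log(2e\kappa N)\le2+2\kappa\ell\le\Lambda.$$

The last step uses $\ell\ge3$. This holds because taking all $H_k=0$ in Definition 1 shows that $N\ge1$. ∎

### C. Proof of Proposition 3

(a) Write $\Phi((1+\zeta)/2)=\sum_{j=0}^{2T}C_j\zeta^j$. Then $Y_T=\sum_jC_jY_0\Pi^j$. The matrices $Y_0\Pi^j$, for $0\le j\le2T$, are supported on disjoint sets of columns. Therefore

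$$\|Y_T\|^2=\frac{\tau}{n(T+1)}\sum_j\|C_j\|^2.$$

By the Cauchy–Schwarz inequality, $M^2\le(2T+1)\sum_j\|C_j\|^2$. This proves (a).

(b) We use two results from learning theory.

- A family of sets defined by one polynomial inequality of degree $d$, in the point and in $q$ real parameters, has Vapnik–Chervonenkis (VC) dimension at most $2q\log_2(8ed)$ [22].
- Suppose that such a family has VC dimension at most $v$, and let $\xi\le1/2$. With probability at least $1-\delta/2$, a sample of $O(\xi^{-1}(v\log(1/\xi)+\log(2/\delta)))$ independent points meets every member of probability at least $\xi$ [23].

Write $Y_0=\beta\Omega$, where $\Omega$ is standard Gaussian, and let $\alpha_j$ be the $j$th angle. Let $e_j$ be supported on the $j$th block, with entries $(1,-i)/\sqrt2$. It is an eigenvector of $B$ with eigenvalue $z(\alpha_j)$, where $z(\alpha)=(1+e^{i\alpha})/2$. The vectors $g_j=\Omega e_j$ are standard complex Gaussian, and the $r/2$ pairs $(\alpha_j,g_j)$ are independent and identically distributed.

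Consider the sets

$$\{(\alpha,g):\|\Phi(z(\alpha))g\|^2\ge c\}$$

indexed by $c\in\mathbb R$ and $H_0,\dots,H_{T-1}\in\mathcal L$. The inequality has degree at most $10T$ in $\cos\alpha$, $\sin\alpha$, the real coordinates of $g$, and $mT+1$ parameters. The VC dimension is thus $O(mT\log(2T))$.

Fix the $H_k$, and take $c=M^2/4$. Choose an angle $\alpha_0$ and unit vectors $a,b$ with $|a^*\Phi(z(\alpha_0))b|=M$. The function $a^*\Phi(z(\alpha))b$ is a polynomial of degree at most $2T$ in $e^{i\alpha}$. By Bernstein's inequality, its derivative is at most $2TM$ in modulus. Hence $\|\Phi(z(\alpha))\|_2\ge M/2$ whenever $|\alpha-\alpha_0|\le1/(4T)$.

For each such $\alpha$, the component of $g$ along a top right singular vector has modulus at least one with probability $1/e$. The set therefore has probability at least $\xi=1/(4\pi eT)$.

With probability at least $1-\delta/2$, the sample meets all of these sets. On this event, $\|Y_T\|^2\ge\beta^2M^2/4$ for every sequence $(H_k)$. By Markov's inequality, $\|\Omega\|^2\le2nr/\delta$ with probability at least $1-\delta/2$. Since $\beta^2=\tau/((T+1)\|\Omega\|^2)$, the claim follows. ∎

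## Appendix B: Proof of Theorem 1

Let $\Delta_k=F(X_k,Y_k)-f^\star$ and $V_k=(X_k-Y_k)/2$. The subgradient inequality and (4) give

$$\Delta_k\le\langle S_k,X_k\circ Y_k-Z^\star\rangle+\frac\gamma2\|H_kY_k\|^2=\gamma R_k. \tag{12}$$

By Proposition 1, $\Delta_{T-1}\le D/T$, where $D=\sum_k\Delta_k$.

(a) All $H_k$ lie in $\mathcal H$. By (Lip) and (3),

$$f(U_kU_k^\top)\le f(X_k\circ Y_k)+G\|V_k\|^2\le F(X_k,Y_k). \tag{13}$$

Proposition 2(a) gives $D\le\gamma\tau(1+\sqrt{3T\ell})\le3\gamma\tau\sqrt{T\ell}$, which proves (a).

(b) Optimality in (1) gives $S^\star\succeq0$ and $\langle S^\star,Z^\star\rangle=0$. Smoothness and convexity then imply, for every symmetric $Z$,

$$f(Z)\ge f^\star+\langle S^\star,Z\rangle+\frac1{2L}\|\nabla f(Z)-S^\star\|^2.$$

Taking $Z=U_kU_k^\top-V_kV_k^\top$ and using $s\le\gamma$, we obtain

$$\Delta_k\ge\gamma\|V_k\|^2+\frac1{2L}\|S_k-S^\star\|^2. \tag{14}$$

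On the other hand, $\|Y_0\|^2\le\tau$ and $\|Y_0Y_0^\top-Z^\star\|^2\le2\tau^2$. Hence

$$\Delta_k\le F(Y_0,Y_0)-f^\star\le s\tau+L\tau^2.$$

It follows that $\|V_k\|^2\le\tau/2$ and

$$\|S_k\|_2\le s+\sqrt{2L\tau s+2L^2\tau^2}\le2s+2L\tau\le\gamma.$$

Thus $H_k\in\mathcal H$. Moreover,

$$f(U_kU_k^\top)\le f(X_k\circ Y_k)+\gamma\|V_k\|^2+\frac L2\|V_k\|^4\le F(X_k,Y_k).$$

It remains to bound $D$. Since $S^\star\succeq0$, (14) and the Cauchy–Schwarz inequality give

$$A\le\frac1\gamma\sum_k\|S_k-S^\star\|\le\frac{\sqrt{2LTD}}\gamma.$$

By (12) and Proposition 2(a), $D\le\gamma\tau(1+\sqrt{3A\ell})$. If $3A\ell\le1$, then $D\le2\gamma\tau$. Otherwise $D^2\le12\gamma\tau^2\ell\sqrt{2LTD}$, so $D^3\le288\gamma^2\tau^4\ell^2LT$. Dividing the resulting bounds on $D$ by $T$ proves (b). ∎

## Appendix C: Proof of Theorem 2

Under (Lip), all $H_k$ lie in $\mathcal H$. Inequalities (12) and (13) use only the block minimization, so they still hold. The claim follows from Proposition 2(b).

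Under (Sm), we show by induction that

$$H_k\in\mathcal H,\qquad 0\le f(U_kU_k^\top)-f^\star\le\gamma R_k. \tag{15}$$

Suppose that (15) holds for all indices below $k$. Apply Proposition 2(b) to the sequence $H_0,\dots,H_{k-1},0,\dots,0$. Its final iterate is $Y_k$, and all of its terms (7) are nonnegative. Hence $\|Y_k\|^2\le\tau\Lambda$.

Write $W=Y_kY_k^\top$. Then

$$\|S_k\|_2\le s+L\|W-Z^\star\|\le s+2L\tau\Lambda\le\gamma$$

so $H_k\in\mathcal H$. Since $U_k=(I-H_k/2)Y_k$,

$$\langle S_k,U_kU_k^\top-W\rangle=\gamma\langle-H_k^2+\tfrac14H_k^3,W\rangle\le-\tfrac34\gamma\|H_kY_k\|^2$$

and

$$\|U_kU_k^\top-W\|\le\|U_k-Y_k\|(\|U_k\|+\|Y_k\|)\le\tfrac54\|H_kY_k\|\|Y_k\|.$$

As $\frac{25}{32}L\tau\Lambda\le\gamma/4$, smoothness gives

$$f(U_kU_k^\top)\le f(W)-\frac\gamma2\|H_kY_k\|^2.$$

Convexity gives $f(W)-f^\star\le\gamma\langle H_k,W-Z^\star\rangle$. Adding these two inequalities yields the upper bound in (15). The lower bound holds because $U_kU_k^\top\succeq0$.

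This completes the induction. Summing (15) and applying Proposition 2(b) proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Let $\Psi(z)=(I-\eta zS_{T-1})\cdots(I-\eta zS_0)$, and define

$$u(z)=\log\|\Psi(z)\|_2+\tfrac12T\eta^2\operatorname{Re}(z^2).$$

Since $\eta<1$, this subharmonic function is continuous on the closed unit disk. For real $t$, we have $\|I-i\eta tS_k\|_2^2\le1+\eta^2t^2$. Hence $u\le0$ on $[-i,i]$.

Extend the values of $u$ on the right unit semicircle to the whole circle by odd reflection in the imaginary axis. Let $h$ be their Poisson integral. It vanishes on the imaginary diameter, so $u\le h$ on the right half-disk. Comparing right derivatives at the origin gives

$$-\eta\lambda_{\min}\Big(\sum_kS_k\Big)\le\frac2\pi\int_{-\pi/2}^{\pi/2}u(e^{i\phi})\cos\phi\,d\phi. \tag{16}$$

Now fix $\phi$. Since $\langle S_k,Z_k\rangle=y_k^*S_ky_k/\|y_k\|^2$, the bound $\log(1+x)\le x$ gives

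$$\log\frac{\|y_{k+1}\|}{\|y_k\|}\le-\eta\cos\phi\,\langle S_k,Z_k\rangle+\frac{\eta^2}2.$$

For any fixed unit vector $v$, we have $\mathbb E\log|v^*y_0|^2=-\sum_{j=1}^{n-1}1/j\ge-\log(en)$. Taking $v$ to be a top right singular vector of $\Psi(e^{i\phi})$ shows that

$$\mathbb E\big[\log\|y_T\|\mid\phi\big]\ge\log\|\Psi(e^{i\phi})\|_2-\tfrac12\log(en).$$

Therefore

$$\eta\cos\phi\;\mathbb E\Big[\sum_k\langle S_k,Z_k\rangle\,\Big|\,\phi\Big]\le-u(e^{i\phi})+\tfrac12\log(en)+T\eta^2=-u(e^{i\phi})+\log(en).$$

Multiply by $\frac2\pi\cos\phi$, integrate over $\phi$, and use (16). The expected regret is at most $4\log(en)/(\pi\eta)\le2\sqrt{T\log(en)}$. ∎

## References

[1] E.-L. Hu and J. T. Kwok, "Low-rank matrix learning using biconvex surrogate minimization," *IEEE Trans. Neural Netw. Learn. Syst.*, 2019, doi: 10.1109/TNNLS.2019.2927819.

[2] M. Jaggi, "Convex optimization without projection steps," 2011, *arXiv:1108.1170*.

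[3] K. Tsuda, G. Rätsch, and M. K. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *J. Mach. Learn. Res.*, vol. 6, 2005.

[4] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, 2003.

[5] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, vol. 20, 2010.

[6] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," in *Proc. NeurIPS*, 2017.

[7] E. Hu, "Spectral thresholds and observation masks for factor agreement in low-rank PSD learning," *arXiv:1811.01198*, revised version.

[8] L. Yang, H. Wan, M. Zhang, and L. Liang, "Fast and effective computation of generalized symmetric matrix factorization," 2026, *arXiv:2603.19147*.

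[9] Q. Han *et al.*, "A low-rank ADMM splitting approach for semidefinite programming," 2024, *arXiv:2403.09133*.

[10] E. Hu, "When is a low-rank metric update globally optimal?" 2026, *arXiv:2611.41457*.

[11] Q. Li, Z. Zhu, and G. Tang, "Alternating minimizations converge to second-order optimal solutions," in *Proc. ICML*, 2019.

[12] S. Bhojanapalli, A. Kyrillidis, and S. Sanghavi, "Dropping convexity for faster semi-definite optimization," in *Proc. COLT*, 2016.

[13] S. Bhojanapalli, N. Boumal, P. Jain, and P. Netrapalli, "Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form," in *Proc. COLT*, 2018.

[14] S. Y. Zhang and G. Peyré, "Global exponential convergence of two-layer linear network training," 2026, *arXiv:2610.09356*.

[15] Z. Li, T. Wang, J. D. Lee, and S. Arora, "Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent," in *Proc. NeurIPS*, 2022.

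[16] D. Sutter, M. Berta, and M. Tomamichel, "Multivariate trace inequalities," *Commun. Math. Phys.*, vol. 352, 2017.

[17] A. Garg, Y. T. Lee, Z. Song, and N. Srivastava, "A matrix expander Chernoff bound," in *Proc. STOC*, 2018.

[18] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekon. Mat. Metody*, vol. 12, 1976.

[19] Z. Allen-Zhu and Y. Li, "Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU," in *Proc. ICML*, 2017.

[20] Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian, "A rank-1 sketch for matrix multiplicative weights," in *Proc. COLT*, 2019.

[21] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge, U.K.: Cambridge Univ. Press, 1995.

[22] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

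[23] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.
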